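\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lr}{\leftrightarrow}

\title{Which Controls, and Which Effects?\\ Graphical Criteria for Triple Difference-in-Differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study triple difference-in-differences given a causal diagram with finite-valued observed and latent variables, an additively separable untreated trend, and overlap. We give a necessary and sufficient condition for a control set to be valid. With one group-specific and one eligibility-specific trend term, a valid set can be found in polynomial time if one exists. With arbitrary terms, existence is NP-complete. For the two-term model with both groups treated, we characterize exactly when \emph{any} method identifies the difference in average effects on the treated, and we give the identifying weights. This characterization assumes that group has no causes in the diagram and that covariates affecting eligibility may enter the group-specific term. When only one group is treated, deciding whether its effect is identified is NP-hard.
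\end{abstract}

Most applications of triple difference-in-differences (TDID) use control variables. Leventer (2025) showed how to use them. If the bias in conditional parallel trends is the same in two groups, their conditional difference-in-differences (DID) should be averaged over a common covariate distribution. Two questions remain. Which controls make that assumption true? And since reweighting changes the estimand when both groups are treated, when can the original target, the difference in average treatment effects on the treated (ATTs), be recovered at all?

We address both from primitives. The researcher supplies a causal diagram for group $G$, eligibility $E$, covariates and latent variables, all finite-valued. She also lists the variables that may enter each additive term of the mean untreated trend. The leading case, which we call the standard design, is
\[
f_1(G,\dots)+f_2(E,\dots).
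\]
This is the nonparametric version of group-by-time and eligibility-by-time effects. The functions and the treatment effects are unrestricted, and overlap is the only support condition.

Our first two results concern the choice of controls. A control set is valid if and only if it separates each term from $G$ or from $E$ (Theorem \ref{t1}). A control needed for one term can open a path to another, so the familiar rule of controlling for all observed causes fails. Still, in the standard design a polynomial-time procedure finds a valid set or proves that none exists. With arbitrary terms the existence problem is NP-complete (Theorem \ref{t2}).

The other two results cover every identification strategy, whether or not it is based on a control set. Theorem \ref{t3} is the main result. It considers the standard design with both groups treated, where $G$ has no parents and the covariates that affect $E$ may enter $f_1$. The difference in ATTs is then identified if and only if three graphical conditions hold. When they do, it equals a difference of two weighted DIDs, with explicit weights built from propensity scores. These weights can succeed where differencing two covariate-adjusted DIDs fails for every control set. Theorem \ref{t4} shows that the case of an untreated comparison group is different. There, deciding identification is NP-hard even in the standard design, so no polynomial-time criterion exists unless P $=$ NP.

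Two examples show what is at stake. First, compare women and men across two states. Education depends on gender and ability, its return grows at a gender-specific rate, and the return to ability grows at a state-specific rate. Education is predetermined, imbalanced across groups, and a determinant of the trend. Yet TDID is valid without it, and reweighting on it creates bias. Second, consider the effect of parenthood on mothers and fathers (Kleven et al., 2019), with $E$ the timing of the first birth. Suppose gender affects timing only through education, while ability affects timing and enters $f_2$. Controlling for education can validate the reweighted comparison. By Theorem \ref{t3}, no method recovers the difference in ATTs.

The paper builds on the TDID framework of Olden and M{\o}en (2022) and its conditional versions (Leventer, 2025; Akbari et al., 2025; Caron, 2025; Ortiz-Villavicencio and Sant'Anna, 2025; Liu, 2026; Zhang et al., 2026). Those papers assume equal biases for a given control set. For ordinary DID, parallel trends has been related to selection mechanisms (Ghanem et al., 2022) and to diagrams (Zhang et al., 2021; Renson et al., 2025; Knaus and Pfleiderer, 2026; Rodrigues and Hatfield, 2026). Without separability, complete criteria are known for adjustment (Shpitser et al., 2010), identification (Shpitser and Pearl, 2006) and transport between populations (Bareinboim and Pearl, 2012). Tikka et al.\ (2019) prove NP-hardness under context-specific independence. The new difficulty in TDID is that the terms are observed only through their sum, so one set of weights must serve all of them. We borrow the district factorization of Tian and Pearl (2002) and the parity counterexamples of Shpitser and Pearl (2006). We also use the device of letting different districts see different values of a variable (Shpitser, 2013; Richardson and Robins, 2013).

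Section \ref{s:setup} sets out the notation. Section \ref{s:id} states the results, Section \ref{s:est} comments on estimation, and Section \ref{s:conc} concludes.

\section{Notation and Setup}\label{s:setup}

Units are observed in two periods. Each has a group $G\in\{a,b\}$ and an eligibility status $E\in\{2,\infty\}$, and we call a pair $(g,e)$ a \emph{cell}. Treatment occurs in period 2 and is not anticipated, so $Y_1=Y_1(0)$. Following Leventer (2025), we consider two assignment mechanisms. Under \emph{assignment (i)} only cell $(a,2)$ is treated. Under \emph{assignment (ii)} cells $(a,2)$ and $(b,2)$ are treated. We observe $Y_2=Y_2(1)$ in treated cells and $Y_2=Y_2(0)$ elsewhere. Write $\Delta Y=Y_2-Y_1$ and $\Delta Y(0)=Y_2(0)-Y_1(0)$, and write $\E[\,\cdot\mid g,e]$ for a mean within a cell.

Let $X$ be a finite set of covariates and $U$ a finite set of latent variables, none affected by treatment. Put $V=\{G,E\}\cup X\cup U$, and call $G$, $E$ and the covariates \emph{observed}. A \emph{design} consists of a directed acyclic graph on $V$ and sets $S_1,\dots,S_J\subseteq V$, called \emph{terms}. It is \emph{standard} if $J=2$, $S_1\cap\{G,E\}=\{G\}$ and $S_2\cap\{G,E\}=\{E\}$. We use d-separation in its usual sense (Pearl, 2009). Each vertex counts as its own ancestor.

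\section{Identification}\label{s:id}

We define the estimands, list the assumptions and then state the results. Proofs are in Appendix \ref{a:proofs}, and two worked examples are in Appendix \ref{a:ex}.

\subsection{Estimands}

Let $ATT(g)=\E[Y_2(1)-Y_2(0)\mid g,2]$. For a control set $Z\subseteq X$, let $CATT(g,z)$ be the same mean given $Z=z$, and let
\begin{align*}
D(g,z)&=\E[\Delta Y\mid g,2,Z=z]-\E[\Delta Y\mid g,\infty,Z=z],\\
\delta(g,z)&=\E[\Delta Y(0)\mid g,2,Z=z]-\E[\Delta Y(0)\mid g,\infty,Z=z].
\end{align*}
The \emph{conventional} estimand is $\E[D(a,Z)\mid a,2]-\E[D(b,Z)\mid b,2]$. The \emph{reweighted} estimand of Leventer (2025) is
\[
\theta(Z)=\E[D(a,Z)-D(b,Z)\mid a,2].
\]
Its target $\tau(Z)$ is $ATT(a)$ under assignment (i), and $\E[CATT(a,Z)-CATT(b,Z)\mid a,2]$ under assignment (ii). In both cases the definitions give
\begin{equation}\label{e:bias}
\theta(Z)-\tau(Z)=\E[\delta(a,Z)-\delta(b,Z)\mid a,2].
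\end{equation}

\subsection{Identification Assumptions}

\begin{assumption}[Diagram]\label{a1}
Each variable in $V$ takes finitely many values, and their law factorizes according to the graph.
\end{assumption}

\begin{assumption}[Separable Trend]\label{a2}
$\E[\Delta Y(0)\mid V]=\sum_j f_j(S_j)$ for some functions $f_j$.
\end{assumption}

\begin{assumption}[Overlap]\label{a3}
Every cell has positive probability given each value in the support of $X$.
\end{assumption}

\noindent A \emph{model} of a design is a joint law of $V$ and integrable potential outcomes that satisfies Assumptions \ref{a1}--\ref{a3}. The state spaces of $X$ and $U$ are not fixed in advance. A set $Z$ is \emph{valid} if $\theta(Z)=\tau(Z)$ in every model. An estimand is \emph{identified} if any two models with the same law of $(G,E,X,Y_1,Y_2)$ give it the same value.

The last assumption is used only in Theorem \ref{t3}.

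\begin{assumption}[Exogenous Group]\label{a4}
$G$ has no parents, and every covariate that is an ancestor of $E$ belongs to $S_1$.
\end{assumption}

\noindent It allows eligibility to depend on group, covariates and latent variables. It holds automatically when $G$ and $E$ both have no parents.

\subsection{Identification Results}

Say that $Z$ \emph{separates} a term $S$ from $G$ if $G\notin S$ and $S\setminus(Z\cup\{E\})$ is d-separated from $G$ given $Z\cup\{E\}$. Separation from $E$ is defined by exchanging $G$ and $E$.

\begin{theorem}\label{t1}
For any design, either assignment and any $Z\subseteq X$, the following are equivalent.
\begin{enumerate}[(a)]
\item $Z$ separates each term from $G$ or from $E$.
\item In every model, $\delta(a,z)=\delta(b,z)$ for all $z$ in the support of $Z$.
\item $Z$ is valid.
\end{enumerate}
\end{theorem}

\noindent Statement (b) is the identifying assumption of conditional TDID. The diagram delivers it only when each term is removed by one of the two comparisons on its own. No diagram makes the remaining biases cancel, even on average.

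\begin{theorem}\label{t2}
\begin{enumerate}[(a)]
\item Suppose $k$ terms contain neither $G$ nor $E$. One can find a valid control set, or show that none exists, in time $2^k$ times a polynomial in the size of the design. For standard designs $k=0$.
\item For general designs, deciding whether a valid control set exists is NP-complete.
\end{enumerate}
\end{theorem}

We next ask what can be identified by any means. Take a standard design, and add two vertices $F_1$ and $F_2$ with parents $S_1$ and $S_2$. For $v$ observed or equal to some $F_j$, a \emph{hidden input} of $v$ is a latent vertex with a directed path to $v$ whose interior is latent. A \emph{direct parent} of $v$ is an observed vertex with such a path. Two vertices are \emph{linked} if they share a hidden input. The \emph{districts} of a set of observed vertices are its connected components under links.

Let $A$ be the set of observed ancestors of $S_1\cup S_2$, and let $A_1\subseteq A$ be the set of observed ancestors of $S_1\cup\{E\}$.
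\begin{itemize}
\item A district of $A$ is \emph{clean} if none of its vertices is linked to $F_1$ or $F_2$. Let $C$ be the union of the clean districts.
\item A district of $A_1$ is \emph{exposed} if it contains $E$ or a vertex with direct parent $E$.
\item A vertex of $X\cup U$ is \emph{group-sensitive} if it is d-connected to $G$ given $E$.
\end{itemize}

To define the weights, fix a topological order. For $B\subseteq A$, let $B_{<v}$ and $B_{\le v}$ be the corresponding initial segments. Put
\[
\omega(B)=\frac{P(E=2\mid B\setminus\{E\})}{P(E=\infty\mid B\setminus\{E\})}\ \text{ if }E\in B,\qquad \omega(B)=1\ \text{ otherwise,}
\]
and
\begin{equation}\label{e:r}
r=\prod_{v\in C}\frac{\omega(A_{\le v})}{\omega(A_{<v})}\ \prod_{v\in A_1\setminus C}\frac{\omega((A_1)_{\le v})}{\omega((A_1)_{<v})}.
\end{equation}
Thus $r$ is a function of $(G,X)$ determined by the law of $(G,E,X)$.

\begin{theorem}\label{t3}
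Consider a standard design that satisfies Assumption \ref{a4}, under assignment (ii). Then $ATT(a)-ATT(b)$ is identified if and only if all of the following hold.
\begin{enumerate}
\item[(C1)] No vertex of $S_2\setminus\{E\}$ is group-sensitive.
\item[(C2)] $E$ is not a direct parent of $F_1$, and no exposed district is linked to $F_1$.
\item[(C3)] Every exposed district that contains a group-sensitive covariate lies in $C$.
\end{enumerate}
In that case $ATT(a)-ATT(b)=\psi(a)-\psi(b)$, where
\begin{equation}\label{e:psi}
\psi(g)=\E[\Delta Y\mid g,2]-\frac{\E[r\,\Delta Y\mid g,\infty]}{\E[r\mid g,\infty]}.
\end{equation}
\end{theorem}

\noindent The conditions can be checked in polynomial time. Conditions (C1) and (C2) treat the two terms one at a time. Condition (C3) is specific to TDID. Removing $f_1$ requires reweighting the exposed districts. If such a district is group-sensitive, the reweighting differs between groups, and it can unbalance variables that matter for $f_2$. Repairing those can unbalance further variables that matter for $f_1$, and so on along a chain of links. In a clean district the repairs can all be made at once. If the chain reaches a latent determinant of the trend, no method succeeds, however long the chain is.

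Under assignment (i) a third cell is untreated, and information can be moved among the three untreated cells in many ways.

\begin{theorem}\label{t4}
Under assignment (i), deciding whether $ATT(a)$ is identified is NP-hard, even for standard designs in which $G$ and $E$ have no parents. In some of these designs $ATT(a)$ is identified although no control set is valid.
\end{theorem}

\section{Estimation}\label{s:est}

By Theorem \ref{t1}, any set returned by Theorem \ref{t2} satisfies the equal-bias assumption. It can therefore be used in the doubly robust estimators of Leventer (2025) and Ortiz-Villavicencio and Sant'Anna (2025).

To estimate \eqref{e:psi}, estimate the propensity scores in \eqref{e:r} by sample frequencies, form $\widehat r$, and replace means by sample means. The result is a smooth function of finitely many sample averages. Under random sampling with $\E[(\Delta Y)^2]<\infty$, the delta method shows that it is $\sqrt n$-consistent and asymptotically normal. We make no claim of efficiency.

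\section{Conclusion}\label{s:conc}

Given a diagram and a separable trend, Theorems \ref{t1} and \ref{t2} determine which controls justify conditional TDID and how to find them. For standard designs under Assumption \ref{a4}, Theorem \ref{t3} determines when the difference in ATTs can be learned at all. We do not have a complete criterion for $ATT(a)$ under assignment (i), and Theorem \ref{t4} limits how simple one can be. Four remarks bear on practice.

\begin{remark}[Causes of the trend can be bad controls]
In ordinary adjustment, if some set of pretreatment covariates is valid, then so is the set of all observed causes of treatment or outcome (Tian et al., 1998; VanderWeele and Shpitser, 2011). Appendix \ref{a:ex1} shows that this fails in TDID. It also shows that, with the same controls, the conventional estimand can be correct when the reweighted one is not.
\end{remark}

\begin{remark}[Selection on the same factors]
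In a standard design, suppose $G$ and a latent member of $S_2$ are both parents of $E$. The path through $E$ is open for every $Z$, so no control set is valid. That both groups select on the same latent variable is therefore not enough to justify TDID.
\end{remark}

\begin{remark}[The role of separability]
With a single term, Theorem \ref{t1} says that a valid set already justifies a DID, either across eligibility or across groups.
\end{remark}

\begin{remark}[Scope]
Our negative results say that some model of the design defeats the method. Parametric restrictions, or special features of the population, may restore identification. In particular, the counterexamples for Theorem \ref{t3} satisfy overlap but may let one covariate record part of another. Requiring every combination of covariate values to occur could enlarge the class of identified designs.
\end{remark}

\section*{References}
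{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akbari, S., Kiyavash, N., and Ghassami, A. (2025). Semiparametric triple difference estimators. arXiv:2502.19788.

Bareinboim, E., and Pearl, J. (2012). Transportability of causal effects: Completeness results. \emph{AAAI}.

Caron, L. (2025). Triple difference designs with heterogeneous treatment effects. arXiv:2502.19620.

Garey, M. R., and Johnson, D. S. (1979). \emph{Computers and Intractability}. Freeman.

Ghanem, D., Sant'Anna, P. H. C., and W\"uthrich, K. (2022). Selection and parallel trends. arXiv:2203.09001.

Kleven, H., Landais, C., and S{\o}gaard, J. E. (2019). Children and gender inequality: Evidence from Denmark. \emph{American Economic Journal: Applied Economics}, 11(4), 181--209.

Knaus, M. C., and Pfleiderer, H. (2026). Causal graphs for conditional parallel trends. Working paper.

Lauritzen, S. L., Dawid, A. P., Larsen, B. N., and Leimer, H.-G. (1990). Independence properties of directed Markov fields. \emph{Networks}, 20, 491--505.

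Leventer, D. (2025). Conditional triple difference-in-differences. arXiv:2502.16126.

Liu, Y. (2026). Matched triple-differences: A framework for covariate adjustment. arXiv:2610.04223.

Olden, A., and M{\o}en, J. (2022). The triple difference estimator. \emph{The Econometrics Journal}, 25(3), 531--553.

Ortiz-Villavicencio, M., and Sant'Anna, P. H. C. (2025). Better understanding triple differences estimators. arXiv:2505.09942.

Pearl, J. (2009). \emph{Causality} (2nd ed.). Cambridge University Press.

Renson, A., Dukes, O., and Shahn, Z. (2025). Using causal diagrams to assess parallel trends in difference-in-differences studies. arXiv:2505.03526.

Richardson, T. S., and Robins, J. M. (2013). Single world intervention graphs (SWIGs). Working paper, University of Washington.

Rodrigues, D., and Hatfield, L. A. (2026). A formal approach to variable selection in difference-in-differences. arXiv:2605.01114.

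Shachter, R. D. (1998). Bayes-Ball: The rational pastime. \emph{UAI}.

Shpitser, I. (2013). Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. \emph{Cognitive Science}, 37, 1011--1035.

Shpitser, I., and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. \emph{AAAI}.

Shpitser, I., VanderWeele, T. J., and Robins, J. M. (2010). On the validity of covariate adjustment for estimating causal effects. \emph{UAI}.

Tian, J., Paz, A., and Pearl, J. (1998). Finding minimal d-separators. Technical report, UCLA.

Tian, J., and Pearl, J. (2002). A general identification condition for causal effects. \emph{AAAI}.

Tikka, S., Hyttinen, A., and Karvanen, J. (2019). Identifying causal effects via context-specific independence relations. \emph{NeurIPS}.

VanderWeele, T. J., and Shpitser, I. (2011). A new criterion for confounder selection. \emph{Biometrics}, 67, 1406--1413.

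Zhang, C., Cinelli, C., Chen, B., and Pearl, J. (2021). Exploiting equality constraints in causal inference. \emph{AISTATS}.

Zhang, J., Qin, T., and Xu, Y. (2026). Triple differences in political science: Effect modification, causal moderation, and negative control. arXiv:2612.34049.
\par}

\appendix

\section{Proofs}\label{a:proofs}

A \emph{sign} is a variable with values $\pm1$. When $G$ and $E$ are used as signs, $a$ and $2$ are coded $+1$. Densities of signs are relative to the uniform law. In our constructions a vertex of $X\cup U$ may carry several coordinates and may copy coordinates of its parents. Unused vertices of $X\cup U$ are constant. Unless specified otherwise, $G$ and $E$ are independent fair signs.

We use two standard forms of d-separation. First, two vertices outside a set $B$ are d-connected given $B$ if and only if some walk joins them whose colliders lie in $B$ and whose other vertices do not (Shachter, 1998). Second, d-separation is equivalent to ordinary separation in the moral graph of the ancestors of the three sets involved (Lauritzen et al., 1990).

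Any law satisfying Assumption \ref{a1} can be generated by structural equations with an independent noise at each vertex. Substitute out the latent vertices. Each observed vertex is then a function of its direct parents, its own noise, and the noises of its hidden inputs. Each $f_j$ is similarly a function of the direct parents of $F_j$ and the noises of its hidden inputs. Unlinked vertices use disjoint noises.

For observed values $o$ and a set $B$ of observed vertices, define the \emph{kernel} $Q_B(o)$ as the probability that the equations of $B$ return $o_B$ when their direct parents are set to $o$. If $v\in B$ is not a direct parent of any vertex of $B$, summing $Q_B$ over $o_v$ gives $Q_{B\setminus\{v\}}$.

We begin with three lemmas. Part (a) of the first is due to Tian and Pearl (2002).

\begin{lemma}\label{l1}
Let $B$ be a set of observed vertices that contains $G$, $E$ and all direct parents of its members. Partition $B$ into blocks with no links between different blocks.
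\begin{enumerate}[(a)]
\item $P(o_B)$ is the product of the kernels of the blocks. If $P(o_B)>0$, the kernel of a block $B'$ is $\prod_{v\in B'}P(o_v\mid o_{B_{<v}})$.
\item If a value of the covariates in $B$ has probability zero, the kernel of some block vanishes at that value in all four cells.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $P(o_B)=Q_B(o)$, which factorizes because the blocks use disjoint noises. The same holds for initial segments of $B$. The factorizations of $P(o_{B_{<v}})$ and $P(o_{B_{\le v}})$ differ only in the block of $v$, so the product in (a) telescopes.

For (b), let $v$ be the first covariate at which the covariate values so far have probability zero. By overlap, $P(o_{B_{<v}})>0$ and $P(o_{B_{\le v}})=0$ whichever cell is used. Hence $Q_{B'\cap B_{\le v}}(o)=0$ for the block $B'$ of $v$, and so $Q_{B'}(o)=0$.
\end{proof}

\noindent It follows that weighting a cell by a ratio of kernels replaces a block's kernel by its kernel in another cell. By (b), no mass is lost outside the support.

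The second lemma builds models. An \emph{input} of a vertex is a sign carried by one of its direct parents or hidden inputs.

\begin{lemma}\label{l2}
Let $N\subseteq X\cup\{E,F_1,F_2\}$, where any $F_j\in N$ has a hidden input. Give each vertex of $N$ finitely many signs, with $E$ receiving only its own code. Let $\mathcal M$ be a finite set of monomials. Suppose each $M\in\mathcal M$ has a support $N_M\subseteq N$ that is connected by links and contains a fixed vertex $v_*$. Suppose $M$ is a product of at least one sign of each vertex of $N_M$, and possibly of inputs of these vertices. If the numbers $c_M$ are small enough, there are equations, using fresh noise, under which the signs have density $1+\sum_M c_MM$ for every fixed value of the inputs.
\end{lemma}

\begin{proof}
For each $M$, choose a spanning tree of links on $N_M$. Place an independent fair sign for each tree edge at a shared hidden input. At each vertex, form the product of the signs on its incident edges. These products are uniformly distributed subject to their own product being one.

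Each $v\in N_M$ draws a candidate for its vector of signs. The candidate is uniform subject to one constraint: the factor of $M$ belonging to $v$, including its inputs, equals the edge product at $v$, multiplied by the sign of $c_M$ if $v=v_*$. The candidates jointly have density $1+\operatorname{sgn}(c_M)M$, and the candidates of any proper subset of $N_M$ are uniform.

Now each vertex independently selects one of its candidates, or else uniform signs. A vertex $v\ne v_*$ selects each of its candidates with probability $1/|\mathcal M|$. The vertex $v_*$ selects that of $M$ with probability $|c_M|\,|\mathcal M|^{|N_M|-1}$. All of $N_M$ selects $M$ with probability $|c_M|$, and these events are disjoint. Outside them the signs are uniform. This gives the stated density. The private randomness of $F_j$ is placed at one of its hidden inputs, so its signs are functions of $S_j$.
\end{proof}

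\begin{lemma}\label{l3}
Suppose a law of $V$ satisfies Assumptions \ref{a1} and \ref{a3}, and $f=\sum_jf_j(S_j)$ has $\E[f\mid G,E,X]=0$ in every untreated cell. Under assignment (i), if $\E[f\mid a,2]\neq0$, then $ATT(a)$ is not identified. Under assignment (ii), if $\E[f\mid a,2]\ne\E[f\mid b,2]$, then $ATT(a)-ATT(b)$ is not identified.
\end{lemma}

\begin{proof}
Let $Y_1=0$ and let $Y_2(1)$ be an independent fair sign. Let $Y_2(0)$ be a sign whose mean given $V$ is $0$ in one model and $\kappa f$ in another, for a small $\kappa>0$. In both models $Y_2$ is a fair sign independent of $(G,E,X)$. The two values of $ATT(g)$ differ by $\kappa\E[f\mid g,2]$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

If $Z$ separates $S_j$ from $G$, then $\E[f_j\mid G,E,Z]$ does not depend on $G$, and likewise for $E$. In either case $f_j$ contributes nothing to $\delta(a,z)-\delta(b,z)$. So (a) implies (b), and (b) implies (c) by \eqref{e:bias}.

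Suppose a term $S$ is separated from neither $G$ nor $E$. If $G\in S$, take the walk consisting of $G$ alone. Otherwise there is a walk from $G$ to $S$ whose colliders lie in $Z\cup\{E\}$ and whose other vertices do not. By deleting loops, we may assume it never returns to $G$ and visits $E$ at most once. Choose a walk from $E$ in the same way. If one walk visits both $G$ and $E$, keep only that walk. Otherwise keep both. Now $G$ and $E$ each occupy exactly one position.

Attach a sign to every position, using only the arrows of the walk. A position with no incoming arrow draws an independent sign with mean $1/2$. A position with one incoming arrow copies the sign at its tail. A collider takes the product of its two neighbors. The value of a vertex is the list of signs at its positions. These equations respect the graph.

On each walk, the initial sign and the collider signs are in bijection with the drawn signs, and their product is the final sign. Hence $(G,E,Z)$ has full support. Let $f(S)$ be the product of the final signs of the kept walks, and set the other terms to zero. Then $f=GE\chi(Z)$, where $\chi(Z)$ is the product of all signs held by $Z$. So $\delta(a,z)-\delta(b,z)=4\chi(z)$, and \eqref{e:bias} equals
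\[
4\,\E[f\mid a,2]=\frac{\E[f(1+G)(1+E)]}{P(G=a,E=2)}.
\]
The numerator is a sum of four expectations of products of independent signs with mean $1/2$, so it is positive.

Finally, mix each conditional law with a small multiple of the uniform law. This gives overlap. The bias stays positive by continuity, because $(G,E,Z)$ already had full support. Thus (c) fails. \qed

\subsection{Proof of Theorem \ref{t2}}

(a) For each term choose $c_j\in\{G,E\}\setminus S_j$. There are at most $2^k$ choices. Fix one, and say that $Z$ \emph{works} if it separates each $S_j$ from $c_j$. Call $Z$ \emph{closed} if it contains every covariate that is an ancestor of $Z\cup\{G,E\}$. If $Z$ works, so does its closure, since closing $Z$ leaves the relevant moral graphs unchanged and enlarges the separating set.

Start from the closure of the empty set. While $Z$ does not work, find an open path $\pi$ from some $c_j$ to $S_j$ that violates separation. If $\pi$ contains no covariate outside $Z$, stop and report failure. Otherwise add the first such covariate $y$ to $Z$, and close $Z$. There are at most $|X|+1$ rounds, each of polynomial length.

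We claim that $Z$ always lies inside every closed working set $Z^*$. This holds at the start. Given $Z\subseteq Z^*$, the colliders of $\pi$ remain open under $Z^*$. Since $Z^*$ works, $\pi$ must contain a vertex $y'\in Z^*\setminus Z$. In particular, $y$ exists.

As $Z$ is closed, $y$ is not an ancestor of $Z\cup\{G,E\}$. It is therefore not an ancestor of $c_j$ or of a collider on $\pi$. So the part of $\pi$ after $y$ is directed away from $y$. Hence $y$ is an ancestor of $y'$, and $y\in Z^*$. This proves the claim. The procedure thus fails only if no set works, and Theorem \ref{t1} completes the proof.

(b) Membership in NP follows from Theorem \ref{t1}. We reduce from Set Splitting, which is NP-complete (Garey and Johnson, 1979, problem SP4). It asks whether $\{1,\dots,n\}$ can be colored red and blue so that no set in a given family is monochromatic.

For each element $i$, create covariates $p_i$ and $p_i'$, arrows $G\to p_i$ and $E\to p'_i$, and the term $\{p_i,p_i'\}$. For each set $h=\{i_1,\dots,i_m\}$ in the family, create covariates $q_{h1},\dots,q_{hm}$, a latent $U_h$, and the path
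\[
G\to q_{h1}\lr\cdots\lr q_{hm}\leftarrow U_h .
\]
Here and below, $\lr$ denotes a new latent parent of the two covariates. Add arrows $q_{hl}\to p_{i_l}$ and the term $\{E,U_h\}$. Repeat this with primed vertices and with $G$ and $E$ exchanged. The primed and unprimed halves of the graph are disconnected.

A valid $Z$ must contain $p_i$ or $p_i'$ for each $i$. Color $i$ red if $p_i\in Z$ and blue otherwise. An all-red set $h$ would open the displayed path, so that $\{E,U_h\}$ is separated from neither $G$ nor $E$. An all-blue set fails in the same way.

Conversely, take a splitting coloring. Let $Z$ consist of $p_i$ for red $i$, $p_i'$ for blue $i$, and their covariate parents. Each term $\{p_i,p_i'\}$ is separated from $G$ or from $E$. The displayed path is blocked at the collider of a blue element. Any other path from $U_h$ to $G$ leaves it along some arrow $q_{hl}\to p_{i_l}$. That path is blocked at $q_{hl}$ if $i_l$ is red, and at the childless collider $p_{i_l}$ if $i_l$ is blue. The primed half is symmetric, so $Z$ is valid. \qed

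\subsection{Proof of Theorem \ref{t3}}

Let $\mathrm{An}^-(v)$ be the ancestors of $v$ once the arrows out of $E$ are deleted. Since $G$ has no parents, the walk form of d-separation shows that $v$ is group-sensitive exactly when
\begin{equation}\label{e:sens}
G\in \mathrm{An}^-(v),\quad\text{or}\quad G\in\mathrm{An}^-(E)\ \text{ and }\ \mathrm{An}^-(v)\cap\mathrm{An}^-(E)\ne\emptyset .
\end{equation}
Both directions of the proof use the following fact.
\begin{quote}
($*$) Suppose (C1) and (C2) hold, $G$ is an ancestor of $E$, and $E\notin C$. Then the district of $A_1$ containing $E$ contains a group-sensitive covariate.
\end{quote}
Indeed, $E$ is linked to some other vertex $u\in A\cup\{F_1,F_2\}$. By (C2), $u\ne F_1$. If $u=F_2$ or $u\in A\setminus A_1$, then the shared hidden input lies in $\mathrm{An}^-(s)$ for some $s\in S_2\setminus\{E\}$, contrary to (C1). So $u$ is a covariate in $A_1$, and it is group-sensitive by \eqref{e:sens}.

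\paragraph{Sufficiency.}
Let $N=A_1\setminus C$, and let $N'$ be the union of the exposed districts in $N$. Write $o^2$ and $o^\infty$ for $o$ with $E$ set to $2$ and to $\infty$. The kernel of $N\setminus N'$ does not involve $E$. By Lemma \ref{l1}(a), on the support,
\[
r(o)=\frac{Q_C(o^2)}{Q_C(o^\infty)}\,r'(o),\qquad r'(o)=\frac{Q_{N'}(o^2)}{Q_{N'}(o^\infty)} .
\]

Define a hybrid system of equations for $A$, with the original noises. Equations in $C$ read $E$ as $2$. The other equations, and $f_1$ and $f_2$, read $E$ as $\infty$. The equation of $E$ itself produces a value $E^*$ that no other equation reads. Put $e_0=2$ if $E\in C$ and $e_0=\infty$ otherwise, and let $\E^*$ denote expectation in this system.

The noises used by $C$ are independent of those used by $A\setminus C$, $f_1$ and $f_2$. So the first factor of $r$ simply replaces the kernel of $C$. With Lemma \ref{l1}(b), this gives, for $f\in\{1,f_1,f_2\}$,
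\begin{equation}\label{e:hyb}
\E\big[rf\,1\{G=g,E=\infty\}\big]=\E^*\big[r'f\,1\{G=g,E^*=e_0\}\big].
\end{equation}

First take $f=f_1$. The right side of \eqref{e:hyb} involves only $f_1$ and the equations of $A_1$. Let $h(o)$ be the mean of $f_1$ times the indicator that the equations of $N\setminus N'$ return $o$, with all direct parents set to $o$. By (C2), $h$ does not involve $E$, and $N'$ is not linked to $F_1$. Summing over values of $A_1\setminus\{E\}$ with $G=g$, the right side equals
\begin{align*}
\sum_o r'(o)\,Q_{C\cap A_1}(o^2)\,Q_{N'}(o^\infty)\,h(o)&=\sum_o Q_{C\cap A_1}(o^2)\,Q_{N'}(o^2)\,h(o)\\
&=\E\big[f_1\,1\{G=g,E=2\}\big].
\end{align*}
Terms outside the support vanish by Lemma \ref{l1}(b). The same calculation applies to $f=1$. Therefore
\begin{equation}\label{e:f1}
\E[rf_1\mid g,\infty]\,/\,\E[r\mid g,\infty]=\E[f_1\mid g,2].
\end{equation}

Next take $f=f_2$, and let $W=N'\cup(S_2\setminus\{E\})$. In the hybrid system, $(r',f_2)$ is a function of the noises at $\mathrm{An}^-(W)$. By (C1) and (C3), no vertex of $W\setminus\{E\}$ is group-sensitive. There are two cases.
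\begin{itemize}
\item If $G$ is not an ancestor of $E$, then $G\notin\mathrm{An}^-(W\cup\{E\})$. So $G$ is independent of $(r',f_2,E^*)$.
\item If $G$ is an ancestor of $E$, then $E\in C$ by ($*$) and (C3), so $E\notin W$. By \eqref{e:sens}, $\mathrm{An}^-(W)$ is disjoint from $\mathrm{An}^-(E)$. So $(r',f_2)$ is independent of $(G,E^*)$.
\end{itemize}
In both cases \eqref{e:hyb} shows that $\E[rf_2\mid g,\infty]/\E[r\mid g,\infty]$ does not depend on $g$. By (C1), neither does $\E[f_2\mid g,2]$. Together with \eqref{e:f1}, this shows that $\psi(g)-ATT(g)$ is the same for both groups.

\paragraph{Necessity.}
In each case we construct $f_1$, $f_2$ and a law of $V$ to which Lemma \ref{l3} applies.

\emph{Reading covariates.} By Assumption \ref{a4}, each covariate in $A_1$ has a directed path to $S_1$ that avoids $E$. Each covariate in $A\setminus A_1$ has such a path to $S_2$. Say that the former covariates and $F_1$ have \emph{type 1}, and that the latter covariates and $F_2$ have \emph{type 2}. By copying along these paths, $f_j$ can be any function of the signs at vertices of type $j$. The copies reveal nothing beyond what is already observed. Signs at $F_j$ are unobserved.

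\emph{Signals.} To \emph{send $G$} along a directed path, copy it along the path, except that the first covariate on the path, if any, flips it with probability $1/4$. Call the result $\widetilde G$.

A group-sensitive vertex $v$ can be made to hold a sign $p$ with
\begin{equation}\label{e:p}
\E[p\mid a,2]\ne\E[p\mid b,2].
\end{equation}
If $G\in\mathrm{An}^-(v)$, send $G$ to $v$ avoiding $E$, and put $p=\widetilde G$. Otherwise draw a fair sign $p$ at a vertex of $\mathrm{An}^-(v)\cap\mathrm{An}^-(E)$ and copy it toward $v$ and $E$. Send $G$ to $E$, and give $E$ the conditional density $1+Ep\widetilde G/2$. Then $\E[p\mid g,2]=\E[\widetilde G\mid G=g]/2$.

In all constructions below, the distinct signs held by covariates have full support jointly with $(G,E)$. Hence overlap holds.

\emph{Failure of (C1).} Give $p$ to a group-sensitive vertex of $S_2$. Take $f_1=0$ and $f_2=p\,1\{E=2\}$.

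\emph{Failure of (C2).} If $E$ is a direct parent of $F_1$, copy it along the latent path and take $f_1=1\{G=a,E=2\}$ and $f_2=0$.

Otherwise there is a chain of links $F_1,u_1,\dots,u_n$, with $n\ge0$ and each $u_i$ a covariate in $A_1$, whose last vertex is linked to $E$ or has direct parent $E$. Let $\Pi$ be the product of one sign at each vertex of the chain. Lemma \ref{l2} gives the density $1+\eta(1+E)\Pi$ for small $\eta>0$. In the monomial $E\Pi$, the factor $E$ is part of the support or an input, as the case requires. Take $f_1=\Pi\,1\{G=a\}$ and $f_2=0$. In the ineligible cells the signs are uniform and one of them is unobserved, so $f_1$ has conditional mean zero. Its mean is $2\eta$ in cell $(a,2)$ and zero in cell $(b,2)$.

\emph{Failure of (C3), when (C1) and (C2) hold.} Let $T_0$ be an exposed district that contains a group-sensitive covariate $v$ and lies in a district $T^*$ of $A$ that is not clean. We first supply a sign $p$ to a vertex of $T_0$.
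\begin{enumerate}[(1)]
\item If $G\in\mathrm{An}^-(v)$, give $v$ the sign $p=\widetilde G$.
\item If not, $G$ is an ancestor of $E$. If $E\notin T^*$, use the second construction of \eqref{e:p}.
\item In the remaining case, $E\in T^*$. Replace $T_0$ by the district of $A_1$ containing $E$, which contains a covariate by ($*$). Send $G$ to $E$, and let $p=\widetilde G$ be an input of $E$.
\end{enumerate}
In each case $p$ equals $G$ or is held by a covariate of type 1, so $f_1$ can read it. Only case (2) has specified the equation of $E$.

Take a shortest chain of links $u_1,\dots,u_n$ leading from $T_0$ through $T^*$ to $u_n\in\{F_1,F_2\}$. Since $T_0$ is a district of $A_1$ that is not linked to $F_1$, the vertex $u_1$ has type 2.

Assign type 1 to even steps $k$ and type 2 to odd steps. For $k\ge1$, obtain $T_k$ from $T_{k-1}$ by adding the next vertex of the chain if it is $E$ or has the type of step $k$. Otherwise put $T_k=T_{k-1}$. Let $K$ be the step at which $u_n$ is added. For $0\le k\le K$, give a new sign to each vertex of $T_k\setminus\{E\}$ that has the type of step $k$, and let $\Pi_k$ be the product of these signs. No such product is empty.

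For small constants $\eta_k>0$, define
\[
\lambda_{-1}=1,\quad d_{-1}=p,\qquad \lambda_k=\lambda_{k-1}(1+\eta_k\Pi_kd_{k-1}),\quad d_k=\frac{\Pi_k}{\eta_k}-d_{k-1}.
\]
Each $\lambda_k$ has uniform mean one given $p$. Since $\Pi_k^2=1$,
\begin{equation}\label{e:key}
d_k\lambda_k=\Pi_k\Big(\frac1{\eta_k}-\eta_kd_{k-1}^2\Big)\lambda_{k-1}.
\end{equation}
Now $\lambda_0-1=\eta_0\Pi_0p$. For $k\ge1$, by \eqref{e:key}, the increment $\lambda_k-\lambda_{k-1}=\eta_k\Pi_kd_{k-1}\lambda_{k-1}$ is $\eta_k\Pi_k\Pi_{k-1}$ times a polynomial in $p,\Pi_0,\dots,\Pi_{k-2}$. So every monomial of the $k$th increment involves new signs at exactly the vertices of $T_k\setminus\{E\}$.

Multiply each such monomial by the sign $E$. If $E\in T_k$, count $E$ as part of the support. If not, $E$ is an input of a vertex of the exposed district $T_0$. Either way the support is the connected set $T_k$, which contains $T_0$, and the factor $p$ is available there. Choose $\eta_0,\eta_1,\dots$ small enough in turn. Lemma \ref{l2} then gives equations with the positive density
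\[
1-E\,(\lambda_K-1).
\]
If $E\in T_K$, this is the joint density of $E$ and the new signs, and $E$ is a fair sign independent of $(G,p)$. So \eqref{e:p} holds in all three cases. Given $G$, $E$ and the signals, the new signs have density $\lambda_K$ in the ineligible cells and $2-\lambda_K$ in the eligible cells.

Take
\[
f=d_K=\sum_{k=0}^K(-1)^{K-k}\frac{\Pi_k}{\eta_k}+(-1)^{K+1}p .
\]
The even steps and $p$ form $f_1$, and the odd steps form $f_2$. By \eqref{e:key}, $d_K\lambda_K$ is odd in the unobserved sign at $u_n$. Hence $\E[f\mid G,E,X]=0$ in the ineligible cells. In the eligible cells, the mean of $f$ given $G$ and the signals is the uniform mean of $2d_K-d_K\lambda_K$, which is $2(-1)^{K+1}p$. By \eqref{e:p}, $\E[f\mid a,2]\ne\E[f\mid b,2]$. \qed

\subsection{Proof of Theorem \ref{t4}}

We reduce from Monotone 3SAT, which is NP-complete (Garey and Johnson, 1979, problem LO2). An instance has variables $1,\dots,n$, and each clause is \emph{positive} (no literal is negated) or \emph{negative} (all are). Let clause $c$ have variables $i(c,1),\dots,i(c,m_c)$. Put $k(c)=*$ if $c$ is positive and $k(c)=0$ if it is negative.

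\paragraph{The design.}
The covariates form the districts shown in
\begin{gather*}
G\to x_*,\qquad G\to h_i\lr x_i\quad(0\le i\le n),\\
E\to q_0,\qquad E\to q_{c1}\lr\cdots\lr q_{cm_c}\lr y_c\quad(\text{each clause }c).
\end{gather*}
We index those in the first row by $*,0,\dots,n$. Add the arrows
\[
q_0\to x_0,\qquad q_{cl}\to x_{i(c,l)},\qquad q_{cl}\to x_{k(c)},\qquad h_i\to y_c\quad\text{for all }i,c,l.
\]
Each of $x_*,x_0,\dots,x_n$ and $q_0$ also has a private latent parent. Let $S_1$ consist of these latents, $G$ and all $y_c$. Each $y_c$ also has a private latent parent. Let $S_2$ consist of these latents, $E$ and $x_*,x_0,\dots,x_n$. We show that $ATT(a)$ is identified if and only if the formula is satisfiable.

\paragraph{Satisfiable formulas.}
Fix a satisfying assignment, and for each clause $c$ a position $l(c)$ whose literal is true. By Lemma \ref{l1}, we can weight an untreated cell so that each district in the first row has the kernel of either group.

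We can also put each clause district in one of two states. It is \emph{on} if it has its kernel under $E=2$. It is \emph{off} if it has its kernel under $E=\infty$, multiplied by the likelihood ratio of $E=2$ to $E=\infty$ for $(q_{cl})_{l<l(c)}$. Summing out $q_{c,l(c)}$ gives the same kernel in both states. The district $\{q_0\}$ is never weighted.

For any such weighted cell, let $\Phi_j$ be the weighted mean of $f_j$. The sum $\Phi_1+\Phi_2$ is a weighted mean of $\Delta Y$ and so is identified. We pass through a sequence of weighted cells in which each step leaves $\Phi_1$ or $\Phi_2$ unchanged. Then the change in each $\Phi_j$ along the sequence is identified.

The joint law of the observed variables and the latents in $S_j$ factorizes over districts, and the weights multiply these factors. The $x$'s and $y$'s have no children. So an unweighted $x$ can be summed out when computing $\Phi_1$, and the $y$ of a clause that is off or unweighted can be summed out when computing $\Phi_2$.

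Start in cell $(a,\infty)$, with every district in the first row at kernel $a$ and every clause off. Summing out the $x$'s and then the $q$'s shows that $\Phi_1=\E[f_1\mid a,2]$.
\begin{enumerate}[1.]
\item Give kernel $b$ to district $0$ and to the districts of false variables. For $\Phi_2$, sum out the $y$'s and then the $h$'s. The remaining kernels of $x_0,\dots,x_n$ do not involve $G$, so $\Phi_2$ is unchanged.
\item Turn on the positive clauses one at a time. The children of $q_{c,l(c)}$ are $x_*$ and the $x$ of a true variable. Both have kernel $a$ and are unweighted in this cell. Summing out these two and then $q_{c,l(c)}$ shows that $\Phi_1$ is unchanged.
\item Move to cell $(b,\infty)$, keeping all kernels. The districts in the first row are not linked to $F_2$, so $\Phi_2$ is unchanged.
\item Turn on the negative clauses one at a time. The children of $q_{c,l(c)}$ are $x_0$ and the $x$ of a false variable. Both are unweighted in this cell, so $\Phi_1$ is unchanged as in step 2.
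\item Move to cell $(b,2)$, keeping all kernels except that of $q_0$. Since $x_0$ is unweighted, we can sum out $x_0$ and then $q_0$. The remaining factors agree, so $\Phi_1$ is unchanged.
\end{enumerate}
All clauses are now unweighted, and district $*$ has kernel $a$. Summing out the $y$'s and $h$'s gives $\Phi_2=\E[f_2\mid a,2]$. Thus $\E[\Delta Y(0)\mid a,2]$ is the initial $\Phi_1$ plus the final $\Phi_2$. This equals the final $\Phi_1+\Phi_2$ minus the change in $\Phi_1$, so it is identified.

\paragraph{Unsatisfiable formulas.}
Let every covariate be a sign, and put $s=1\{G=a\}$ and $t=1\{E=2\}$. For a set $B$ of covariates, let $\chi_B$ be their product. For each district $R\ne\{q_0\}$ of covariates, put $\ell_R=s$ in the first row and $\ell_R=t$ for a clause.

For each set $B$ of covariate parents of the $x$ or $y$ in $R$, let the private latent of that vertex hold an independent fair sign $u_{R,B}$. For small $\eta>0$, Lemma \ref{l2} lets us give $R$ the conditional density
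\[
1+\eta\chi_R\Big(\ell_R+\sum_Bu_{R,B}\chi_B\Big).
\]
Give $q_0$ the density $1+\eta(1-t)q_0u$, where the fair sign $u$ is its private latent.

Within a cell, the observed districts are then independent, and their law is positive. Write $\widehat s_i$ and $\widehat t_c$ for the variables $\chi_R/\eta$, which have means $s$ and $t$. Given the observed variables, latent signs of different districts are independent, with conditional means
\begin{equation}\label{e:post}
\frac{\eta^2(\chi_R/\eta-\ell_R)\chi_B}{1-\eta^2\ell_R}\ \text{ for }u_{R,B},\qquad \eta(1-t)q_0\ \text{ for }u.
\end{equation}
Multiplying such signs from distinct districts shows that the following can be obtained as $\E[f_j\mid G,E,X]$. So can their linear combinations, chosen separately by group for $f_1$ and by eligibility for $f_2$.
\begin{itemize}
\item For $f_1$: any monomial $\prod_{i\in I}(\widehat s_i-s)\prod_{c\in L}\widehat t_c$ in which each $q_{cl}$ with $c\in L$ has a child $x_i$ with $i\in I$. The $y$'s are read directly, and the $q$'s are supplied by the sets $B$. If $0\in I$, the monomial may also be multiplied by $1-t$, by including $q_0$ in $B$ and multiplying by $u$.
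\item For $f_2$: the function $\widehat s_*$, and any monomial $\prod_{c\in L}(\widehat t_c-t)\prod_{i\in I}\widehat s_i$ with $L\neq\emptyset$. The $x$'s are read directly, and the $h$'s are supplied by the sets $B$.
\end{itemize}

Consider Boolean variables $\sigma=(\sigma_*,\sigma_0,\dots,\sigma_n)$ and $\nu=(\nu_c)$. Call a clause \emph{violated} if $(\sigma_1,\dots,\sigma_n)$ falsifies it, with the convention that all negations are dropped when $\sigma_0=1$. Let $H$ be the multilinear polynomial with
\[
H(\sigma,\nu)=\sigma_*\,1\{\nu_c=1\text{ for some violated clause }c\},
\]
and let $H_0$ be $H$ with $\sigma_0$ set to $0$.

For each $c$ and $l$, $H$ does not depend on $\nu_c$ once $\sigma_{i(c,l)}=\sigma_{k(c)}=s$. If $s=1$, the clause is satisfied. If $s=0$, then $H$ vanishes when $c$ is positive, and the clause is satisfied when $c$ is negative. So in the expansion of $H$ around $\sigma=(s,\dots,s)$, every monomial containing $\nu_c$ contains $\sigma_{i(c,l)}-s$ or $\sigma_{k(c)}-s$. For $s=0$ the same holds for $H_0$, and $H-H_0$ is divisible by $\sigma_0$. Evaluating all polynomials at $(\widehat s,\widehat t)$, we can therefore choose $f_1$ with conditional mean
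\[
H\ \text{ in group }a,\qquad H_0+(1-t)(H-H_0)\ \text{ in group }b .
\]

Next, $H$ vanishes at $\nu=0$. Since the formula is unsatisfiable, $H_0=\sigma_*$ at $\nu=(1,\dots,1)$. Expanding around these two points, we can choose $f_2$ with conditional mean $-H$ when $E=\infty$ and $-H_0$ when $E=2$.

The sum $f_1+f_2$ has conditional mean zero in the three untreated cells. By independence and multilinearity, its mean in cell $(a,2)$ is the value of $H-H_0$ with all arguments equal to one, which is $-1$. By Lemma \ref{l3}, $ATT(a)$ is not identified.

\paragraph{Control sets.}
Take a satisfiable formula with a positive clause $c$, and run the procedure of Theorem \ref{t2}. The arrow $G\to x_*$ forces in $x_*$ and its parents $q_{cl}$. The open path from $E$ to $y_c$ then forces in $y_c$ and $h_0$. The path $G\to h_0\lr x_0$ forces in $x_0$ and $q_0$. This opens the path from $E$ to the private latent of $q_0$, and the procedure fails. So $ATT(a)$ is identified but no control set is valid. \qed

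\section{Two Examples}\label{a:ex}

In both examples $G$ and $E$ have no parents.

\subsection{A determinant of the trend that should be left out}\label{a:ex1}

Let $z$ be education and $u$ ability, with $G\to z\leftarrow u$, $S_1=\{G,z\}$ and $S_2=\{E,u\}$. By Theorem \ref{t1}, the empty set is valid and $\{z\}$ is not.

For a numerical case, let $u$ be a fair sign and $f_2=u\,1\{E=2\}$. In group $a$, let $z$ be a sign independent of $u$ that equals $1$ with probability $3/4$. In group $b$, let $z=u$ with probability $3/4$. Then $\delta(a,z)=0$ and $\delta(b,z)=z/2$. The reweighted estimand has bias $-\E[z\mid G=a]/2=-1/4$. The conventional estimand has bias $-\E[z\mid G=b]/2=0$.

\subsection{A difference in ATTs that the conventional estimand misses}

Take covariates $w,x,y$, a latent $u$, and
\[
G\to x\leftarrow E,\qquad x\lr y\leftarrow w,\qquad E\to w\leftarrow u,\qquad S_1=\{G,x,u\},\quad S_2=\{E,y\}.
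\]
Conditions (C1) and (C2) hold. The only exposed district with a group-sensitive covariate is $\{x\}$, and it lies in the clean district $\{x,y\}$. So $ATT(a)-ATT(b)$ is identified by \eqref{e:psi}, with $r$ proportional to $\omega(\{G,E,w,x,y\})/\omega(\{G,E,w\})$.

The conventional estimand fails for every $Z$. If $x\notin Z$, or if $Z$ contains $w$ or $y$, then $S_1$ is not separated from $E$. In the model built for Theorem \ref{t1}, $G$ is then independent of $(E,Z)$, so the conventional estimand has the same nonzero bias as the reweighted one.

For $Z=\{x\}$, let $y$ be a fair sign copied from the latent it shares with $x$, and take $f_1=0$ and $f_2=y$. In cell $(a,\infty)$, let $x=y$ with probability $3/4$. Elsewhere let $x$ be a sign independent of $y$ that equals $1$ with probability $3/4$. Then $\delta(a,x)=-x/2$ and $\delta(b,x)=0$, so the bias is $-1/4$.

\end{document}
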